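# Influence Follows the Walk: Sensitivity of ReLU Graph Convolutional Networks without the Path-Activation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of one node on another in a graph convolutional network (GCN) is routinely identified with a random-walk probability. Much of the theory of over-squashing and degree bias rests on this identification. For ReLU networks, however, only the upper bound is known unconditionally. The lower bound assumes that all computation paths are active with the same probability. We remove this assumption for networks at Gaussian initialization. If the features lie in a cone around a unit vector $v$, the derivative in direction $v$ matches the walk weight up to a constant independent of the graph and the depth. This holds in mean square when the width is logarithmic in the depth, and with high probability when it is linear in the depth, which is necessary. With a two-layer node-wise encoder and sufficient width, the law holds for arbitrary nonzero features: the spectral norm of the Jacobian lies between $1/10$ and $1+\varepsilon$ times the walk weight. We also show that the law fails in other directions, where $L$ layers can lose a factor of order $L^{3/2}$.

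## 1 Introduction

```
        a
      /   \
    j       i
      \   /
        b
```
*Figure 1: A perturbation at $j$ reaches $i$ along two paths. Each node has a self-loop. The ReLU gates at $a$ and $b$ decide how well the two contributions add up.*

Xu et al. (2018) measured the influence of node $j$ on node $i$ by the size of the Jacobian $\partial h_i^L/\partial x_j$. They showed that, in expectation, it is proportional to the probability that an $L$-step random walk from $i$ ends at $j$. This *random-walk law* has guided architecture design (Gasteiger et al., 2019) and the analysis of over-squashing (Di Giovanni et al., 2023) and degree bias (Tang et al., 2020). Its proof assumes that every path in the computation graph is active with the same probability, independently of the weights. In an actual network, the gates are functions of the weights and differ from node to node. To our knowledge, it has remained open whether the law holds for actual ReLU networks, even at initialization.

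Figure 1 shows the difficulty. Take scalar features and a wide two-layer network. If $a$ and $b$ receive inputs of the same sign, their gates agree and the two contributions coincide. If the signs are opposite, the gates are complementary and the Jacobian shrinks by a factor $\sqrt2$, although the walk is unchanged. Such a loss at every layer would make the law wrong by an exponential factor.

Our starting point is an idea of Subramonian, Sagun and Sun (2024), developed to explain preferential attachment in link prediction. They show that the representations in a well-connected group are close to *a node-dependent scalar times one shared vector*. The graph then acts through the scalars, which in their setting are square roots of degrees. They derive this picture from the path-activation assumption. We prove a version of it directly and use it in place of that assumption. A perturbation that changes only the scalar passes through the gates almost unharmed, because ReLU is positively homogeneous.

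We make three contributions:

1. We prove the random-walk law, up to a constant, for Gaussian ReLU GCNs with arbitrary nonnegative graph filters (§4). Neither the constant nor the required width depends on the graph.
2. We deduce two-sided bounds for the influence distribution of Xu et al. and for the spectral norm of the Jacobian (§5).
3. We show that the conditions on the features, the direction and the linear width cannot be dropped (§6).

## 2 Related Work

**Path activation.** Random path activation goes back to work on loss surfaces, where removing the independence assumptions was posed as an open problem (Choromanska et al., 2015). Xu et al. (2018) brought it to GCNs, and theirs is the closest earlier result. Subramonian et al. (2024) let the activation probability depend on the node. For a single input to a random fully connected network, a sign symmetry makes independent gates exact in distribution (Hanin & Nica, 2020). We use that symmetry along individual paths. It does not control how different paths of a graph add up.

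**Over-squashing.** Topping et al. (2022), Black et al. (2023) and Di Giovanni et al. (2023) bound Jacobians from above by powers of the graph filter. These bounds show that a small walk weight forces small influence, but not the converse. The two-sided commute-time theorem of Di Giovanni et al. assumes uniform path activation.

**Deep random networks.** At infinite width, ReLU layers act through the arc-cosine kernel (Cho & Saul, 2009), and Du et al. (2019) give the recursion on graphs. The angle between two inputs decays like $3\pi/l$ (Hayou et al., 2019), and Jakub and Nica (2024) study finite-width corrections. Gradients at different inputs nevertheless decorrelate with depth (Balduzzi et al., 2017). Oono and Suzuki (2020) obtain collapse of GCN representations from the spectral gap of the graph. Our alignment estimate holds at finite width and uses no spectral gap.

## 3 Preliminaries

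Let $A_1,\dots,A_L$ be nonnegative matrices indexed by a finite node set, with no zero rows. Given nonzero features $h_k^0=x_k\in\mathbb R^d$, the network computes

$$z_k^l=\sum_{k'}(A_l)_{kk'}h_{k'}^{l-1},\qquad h_k^l=\sigma(W_lz_k^l),$$

where $\sigma$ is the ReLU. The matrices $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ have independent $N(0,2/m)$ entries (He et al., 2015). This covers symmetric normalization, random-walk normalization, sum aggregation and node-wise layers ($A_l=I$). We write

$$P=A_L\cdots A_1,\qquad J_{ij}=\frac{\partial h_i^L}{\partial x_j}.$$

Derivatives follow the backpropagation convention $\sigma'(0)=0$. For the random-walk filter, $P_{ij}$ is the $L$-step transition probability.

The features have **margin** $\rho\in(0,1]$ about a unit vector $v$ if $\langle v,x_k\rangle\ge\rho\|x_k\|$ for all $k$. Features with nonnegative coordinates always have margin $d^{-1/2}$ about the normalized all-ones vector.

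We record some standard facts about one layer $W$. Let $D(z)=\operatorname{diag}(\mathbf 1\{Wz>0\})$, and let $z,y\ne0$ have angle $\theta$. Then (Cho & Saul, 2009; Tian, 2017)

$$\mathbb E\langle\sigma(Wz),\sigma(Wy)\rangle=\|z\|\|y\|\kappa(\theta),\qquad \kappa(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\tag{1}$$

$$\mathbb E\langle D(z)Wu,\sigma(Wy)\rangle=\Big(1-\frac\theta\pi\Big)\langle u,y\rangle+\frac{\sin\theta}{\pi}\,\|y\|\,\frac{\langle u,z\rangle}{\|z\|}.\tag{2}$$

Both inner products are sums of $m$ i.i.d. subexponential terms. Their variances are $O(\|z\|^2\|y\|^2/m)$ and $O(\|u\|^2\|y\|^2/m)$, respectively. The function $\kappa$ is nonnegative and decreasing, and $\kappa(\theta)-\cos\theta=\pi^{-1}\int_0^\theta x\sin x\,dx\ge0$. Hence, on $[0,\pi/2]$,

$$\kappa(\theta)\ge\frac1\pi,\qquad \frac{\sin^3\theta}{3\pi}\le\kappa(\theta)-\cos\theta\le\frac{\sin\theta}\pi.\tag{3}$$

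Negating a row of $W$ flips its gate and preserves the absolute value of its product with $u$. The coordinates of $D(z)Wu$ are therefore i.i.d., with absolute values distributed as $\|u\|\sqrt{2/m}\,B|\xi|$, where $B$ is a fair bit and $\xi$ is an independent standard normal. In particular,

$$\|D(z)Wu\|^2\overset{d}{=}\|u\|^2Y,\qquad Y=\frac2m\sum_{r=1}^mB_r\xi_r^2,\qquad \mathbb EY=1,\quad\operatorname{Var}Y=\frac5m.\tag{4}$$

If $z=0$, the left side is zero.

Throughout, $c>0$ denotes an absolute constant. Constants $C$ may depend on $\rho$ and on stated accuracy parameters, but never on the graph, $d$, $m$ or $L$. Both may change from line to line.

## 4 Theoretical Analysis

We assume margin $\rho$ about $v$ in this section. Our aim is to bound $\|J_{ij}v\|$ from below by a constant multiple of $P_{ij}$. We treat the first few layers by a positivity argument (§4.1), treat the rest by an alignment argument (§4.2), and then combine the two (§4.3). All proofs appear in §A.

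The shared vector is the output of the same weights on a graph with one node:

$$g_0=v,\qquad g_l=\sigma(W_lg_{l-1}).$$

We regard $g_l$ as the representation of an extra isolated node. For a path $p=(p_0,\dots,p_L)$, define its weight and its tangent vectors by

$$\omega(p)=\prod_{l=1}^L(A_l)_{p_lp_{l-1}},\qquad u_0=v,\qquad u_l=D(z_{p_l}^l)W_lu_{l-1}.$$

**Lemma 4.1.** *Summing over paths from $j$ to $i$,*
$$J_{ij}v=\sum_p\omega(p)\,u_L(p),\qquad P_{ij}=\sum_p\omega(p).$$
*Moreover, the gates, and hence the vectors $u_l(p)$, are those of a network with unit-norm features of the same margin and row-stochastic filters.*

When analyzing $u_l(p)$, we always use this normalized network. It suffices to show that every $u_L(p)$ has a substantial positive component along $g_L$, since such components cannot cancel in the sum.

### 4.1 Shallow Layers

We mark infinite-width quantities with a bar. They are defined by

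$$\bar h_k^l=\sqrt2\,\sigma(w_l(\bar z_k^l)),\qquad \bar u_l=\sqrt2\,\mathbf 1\{w_l(\bar z_{p_l}^l)>0\}\,w_l(\bar u_{l-1}).$$

Here $w_l$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and the outputs are viewed as vectors in $L^2$. Their inner products are given exactly by the right sides of (1) and (2).

**Lemma 4.2.** *For every path and every $l$,*
$$\langle\bar u_l,\bar g_l\rangle\ge R:=\rho^2\Big(1-\frac2\pi\min\{1,\,2-2\rho^2\}\Big).$$
*If the features have pairwise nonnegative inner products, the bound also holds with $R=(1-2/\pi)\rho$.*

The reason is a cancellation in (2). Disagreeing gates remove a fraction $\theta/\pi$ of the signal, and the second term returns $\sin\theta/\pi$. The net loss is of order $\theta^3$, which is summable over the layers.

**Lemma 4.3.** *For fixed $l$ and $\rho$, $\mathbb E|\langle u_l,g_l\rangle-\langle\bar u_l,\bar g_l\rangle|\to0$ as $m\to\infty$, uniformly over graphs, features, input dimensions and paths.*

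### 4.2 Deep Layers

Lemma 4.3 handles only a bounded number of layers. To go further, we split each representation into a multiple of the shared vector and a remainder. Call $h_k^l$ and $z_k^{l+1}$ the vectors of *level* $l$. For such a vector $y$, put

$$a(y)=\frac{\langle y,g_l\rangle}{\|g_l\|^2},\qquad b(y)=\frac{\|y-a(y)g_l\|}{\|g_l\|},\qquad s(y)=\sin\angle(y,g_l),$$

with $s(0)=1$. We have $a\ge0$: this follows from the margin at level $0$ and from nonnegativity of the coordinates afterwards.

By (4), $\|g_l\|^2$ is a martingale of mean one. We use the size-biased law $d\widetilde{\mathbb P}=\|g_L\|^2d\mathbb P$, a device familiar from branching processes (Lyons et al., 1995). Under it, every $g_l$ is nonzero almost surely.

**Lemma 4.4.** *Let $\beta_l=(l+1)^{-2}e^{-l/(8m)}$. For every $\alpha\in(0,1)$ there is $C=C(\rho,\alpha)$ such that every vector $y$ of level $l$ satisfies*
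$$\widetilde{\mathbb E}\,b(y)^2\le C\beta_l,\qquad \widetilde{\mathbb E}\,s(y)^2\le C\big(\beta_l^\alpha+(l+1)e^{-cm}\big).$$

The proof tracks only convex functions of $y$, whose worst-case expectations cannot increase under averaging. It therefore needs no union bound over nodes.

**Lemma 4.5.** *Fix a path. Let $M_l=\langle u_l,g_l\rangle$, and let $\mathcal F_l$ be generated by $W_1,\dots,W_l$. There is an absolute $\delta>0$ such that*
$$\mathbb E\big|\mathbb E[M_{l+1}\mid\mathcal F_l]-M_l\big|\le C(l+1)^{-1-\delta}+C(l+1)e^{-cm}.$$

### 4.3 The Random-Walk Law

**Theorem 4.6.** *For $\rho\in(0,1]$ and $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)$ such that the following holds for all filters, all features of margin $\rho$ about $v$, and all nodes $i,j$.*

*(a) If $m\ge C\log(2L)$, then*
$$\frac{\rho^2}3P_{ij}\le\big(\mathbb E\|J_{ij}v\|^2\big)^{1/2}\le P_{ij},$$
$$\mathbb E\|J_{ij}v-P_{ij}g_L\|^2\le\big(10(1-\rho)+\varepsilon\big)P_{ij}^2.$$

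*(b) If $m\ge CL$, then with probability at least $1-\varepsilon$,*
$$\frac{\rho^2}3P_{ij}\le\|J_{ij}v\|\le(1+\varepsilon)P_{ij}.$$

*If the features have pairwise nonnegative inner products, $\rho^2/3$ can be replaced by $\rho/3$.*

The errors are relative, so the theorem remains informative when $P_{ij}$ is exponentially small, as it can be across a bottleneck. As $\rho\to1$, part (a) approaches the form predicted by path activation: the walk weight times one vector common to all pairs.

## 5 Consequences for Influence and Over-Squashing

Xu et al. (2018) define the influence distribution of node $i$ by
$$I_i(j)=\frac{\|J_{ij}\|_1}{\sum_k\|J_{ik}\|_1},$$
where $\|\cdot\|_1$ sums the absolute values of the entries.

**Corollary 5.1.** *Suppose that the filters are row-stochastic, the features have margin $\rho$, and $m\ge C(\rho,\varepsilon)L$. For each pair $i,j$, with probability at least $1-\varepsilon$,*
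$$\frac{\rho^2}{4d}P_{ij}\le I_i(j)\le\frac{4d}{\rho^2}P_{ij}.$$

Many architectures begin with a node-wise encoder. Two such layers create a margin by themselves.

**Corollary 5.2.** *Suppose that $L\ge3$, $A_1=A_2=I$ and $m\ge C(\varepsilon)dL$. For arbitrary nonzero features and each pair $i,j$, with probability at least $1-\varepsilon$,*
$$\frac1{10}P_{ij}\le\|J_{ij}\|_{op}\le(1+\varepsilon)P_{ij}.$$

Thus the walk weights in over-squashing bounds determine the actual sensitivity of these networks, up to an absolute constant.

## 6 Limits of the Law

**Proposition 6.1.** *Fix $\rho\in(0,1)$. All limits below are in probability.*

1. *For every $\eta>0$ there is a GCN on an unweighted undirected graph, whose features have margin $\rho$ and pairwise nonnegative inner products, with a pair satisfying*
$$\lim_{m\to\infty}\|J_{ij}\|_{op}/P_{ij}\le\rho+\eta.$$
2. *Let $w$ be a unit vector orthogonal to all features. On every instance of margin $\rho$ with $P_{ij}>0$,*
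$$\lim_{m\to\infty}\|J_{ij}w\|/P_{ij}\ge C^{-1}L^{-3/2}.$$
*For every $L\ge2$, some such instance has limit at most $CL^{-3/2}$.*
3. *On every instance, $\mathbb E\|J_{ij}v\|\le e^{-cL/m}P_{ij}$.*

Part 1 shows that the constant $\rho/3$ is optimal within a factor of three. It also shows that no constant works for all features in the absence of an encoder. Part 2 shows that gate disagreements do accumulate, so the choice of direction in Theorem 4.6 is essential. Part 3 shows that Theorem 4.6(b) requires width linear in the depth.

## 7 Conclusion

At Gaussian initialization, influence in a ReLU GCN follows the random walk up to a constant, provided that the features have a margin or pass through an encoder. The law is carried by perturbations that rescale the shared representation.

Our results concern bias-free networks at initialization. The probability bounds are per pair of nodes, and we have not made $C(\rho,\varepsilon)$ explicit. We leave open the effect of training and the typical normalized influence when $L\gg m$. Statements about differences of Jacobians, such as the commute-time theorem of Di Giovanni et al. (2023), need finer estimates than a constant-factor law.

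## Impact Statement

This work is theoretical and uses no data. It clarifies when random-walk reasoning about GCNs is justified. It does not certify the behavior or the fairness of a trained model.

# Supplementary Text

## A Proofs

### A.1 Proof of Lemma 4.1

The two sums follow from the chain rule and matrix multiplication.

For the normalization, put $\lambda_k^0=\|x_k\|$ and $\lambda^l=A_l\lambda^{l-1}$. These vectors are deterministic and positive. By homogeneity, the vectors $h_k^l/\lambda_k^l$ satisfy the network recursion with the row-stochastic filters
$$\operatorname{diag}(\lambda^l)^{-1}A_l\operatorname{diag}(\lambda^{l-1}).$$
Positive rescaling changes no gate. ∎

By (4) and convexity, every vector $y$ of level $l$ in the normalized network, and also $y=u_l$, satisfies

$$\mathbb E\|y\|^2\le1,\qquad\mathbb E\|y\|^4\le(1+5/m)^l.\tag{5}$$

### A.2 Proof of Lemma 4.2

We maintain an inequality
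$$\langle\bar u_l,\bar h_k^l\rangle\ge R_l\|\bar h_k^l\|\quad\text{for all nodes }k,$$
including the extra node, with $R_l\ge0$. It holds with $R_0=\rho$. By the triangle inequality it passes to nonnegative combinations, and so to the vectors $\bar z_k^{l+1}$.

Suppose that these vectors have pairwise angles at most $\vartheta$. Apply the inequality to both terms of (2), and use $\|\bar h_k^{l+1}\|=\|\bar z_k^{l+1}\|$. This allows
$$R_{l+1}=R_lF(\vartheta),\qquad F(\vartheta)=1-\frac{\vartheta-\sin\vartheta}\pi,$$
because $F$ is decreasing.

The vectors $\bar z_k^1$ lie in the convex cone of half-angle $\arccos\rho$ about $v$. At the first step we may thus take $\vartheta=2\arccos\rho$. Now
$$F(2\arccos\rho)=\frac4\pi\int_0^\rho\sqrt{1-x^2}\,dx\ge\rho,$$
since the middle expression is concave in $\rho$ and equals $\rho$ at $0$ and $1$. Hence $R_1\ge\rho^2$.

By (1), the pairwise cosines of the $\bar h_k^1$ are at least $\gamma_1=\max\{0,2\rho^2-1\}$. A nonnegative lower bound on pairwise cosines is preserved by nonnegative combinations. The cosines at level $l$ are therefore at least $\gamma_l$, where
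$$\gamma_{l+1}=\kappa(\arccos\gamma_l)\in[\gamma_l,1].$$

On $[0,\pi/2]$ we have $1-\cos x=\sin x\tan(x/2)\le\frac2\pi x\sin x$. Integrating up to $\arccos\gamma_l$ gives
$$1-F(\arccos\gamma_l)\le\frac2\pi(\gamma_{l+1}-\gamma_l).$$
Using $\prod(1-t_l)\ge1-\sum t_l$ and telescoping, we obtain
$$R_l\ge\rho^2\Big(1-\frac2\pi(1-\gamma_1)\Big)=R.$$
Since $\|\bar g_l\|=1$, the first claim follows.

For pairwise nonnegative features, start the telescoping at level $0$ with $\gamma_0=0$ and $R_0=\rho$. ∎

### A.3 Proof of Lemma 4.3

Since $\kappa\ge\cos$, induction gives $\langle\bar y,\bar g_l\rangle\ge\rho$ for every vector of level $l$. Hence $\rho\le\|\bar y\|\le1$.

We show by induction on $l$ that each of $\langle h_k^l,h_{k'}^l\rangle$ and $\langle u_l,h_k^l\rangle$ converges in $L^1$ to its barred version, uniformly over instances and indices. At $l=0$ they are equal.

Assume the claim at level $l$. By bilinearity and the triangle inequality, it also holds with the averages $z^{l+1}$ in place of $h^l$. Given $\mathcal F_l$, each new inner product has mean (1) or (2). This mean is a function of at most five old inner products. The function is uniformly continuous where $\|z\|,\|y\|\in[\rho/2,2]$ and the inner products with $u$ are at most $2$ in absolute value. The conditional means therefore converge in probability, uniformly over instances.

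By (5), the expected conditional variances are $O(6^l/m)$. The new inner products thus converge uniformly in probability. Their second moments are at most $6^{l+1}$, so they also converge uniformly in $L^1$. ∎

### A.4 Proof of Lemma 4.4

Condition on $\mathcal F_l$, and let $z=z_k^{l+1}$. Write $a=a(z)$, $b=b(z)$, $s=s(z)$ and $r=\sqrt{a^2+b^2}$, so that $b=rs$. If $z=0$, then $h_k^{l+1}=0$ and the one-step bounds (6)–(9) below are trivial. Assume $z\ne0$, and put
$$G=g_{l+1}/\|g_l\|,\qquad H=h_k^{l+1}/\|g_l\|.$$

Under $\mathbb P$, we can write $G=\sigma(\xi)$ and $H=\sigma(a\xi+b\xi')$, with $\xi,\xi'$ independent $N(0,2I/m)$ vectors. The conditional law under $\widetilde{\mathbb P}$ has density $\|G\|^2$. The values of $a$ and $b$ at $h_k^{l+1}$ are
$$a'=\frac{\langle H,G\rangle}{\|G\|^2},\qquad b'=\frac{\operatorname{dist}(H,\mathbb RG)}{\|G\|}.$$
Let $\mu=\mathbb E\langle H,G\rangle$. By (1) and (3),
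$$\frac r\pi\le\mu\le r,\qquad\frac{rs^3}{3\pi}\le\mu-a\le b.$$

**Step 1: the remainder contracts.** First, since $\mu^2-a^2\ge r^2s^3/(3\pi^2)$,

$$\widetilde{\mathbb E}[b'^2\mid\mathcal F_l]\le\mathbb E\|H-\mu G\|^2=r^2-\mu^2\le b^2-\frac{r^2s^3}{30}.\tag{6}$$

For a second bound, let $\Delta=H-aG$. Then $\mathbb E\|\Delta\|^2=r^2-2a\mu+a^2\le b^2$. On $G\ne0$,
$$\operatorname{dist}(H,\mathbb RG)^2=\|\Delta\|^2-\langle\Delta,G\rangle^2/\|G\|^2.$$
Given $\xi$, the coordinates of $\Delta$ are independent. For a coordinate $n$ with $\xi_n>0$, Gaussian integration by parts gives
$$\operatorname{Var}(\Delta_n\mid\xi)\ge\frac{\operatorname{Cov}(\Delta_n,\xi'_n\mid\xi)^2}{2/m}=\frac{2b^2}m\,\mathbb P(a\xi_n+b\xi_n'>0\mid\xi)^2\ge\frac{b^2}{2m}.$$
The vector $G$ is supported on these coordinates, and $\mathbb P(G\ne0)\ge1/2$. Therefore

$$\widetilde{\mathbb E}[b'^2\mid\mathcal F_l]\le\Big(1-\frac1{4m}\Big)b^2.\tag{7}$$

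Let $T_l$ be the maximum of $\widetilde{\mathbb E}\,b(y)^2$ over vectors of level $l$. Since $b^2$ is convex, this maximum is attained at some $h_k^l$. By (5), $\widetilde{\mathbb E}r^2\le1$, so $T_l\le1$. Hölder's inequality then gives $\widetilde{\mathbb E}r^2s^3\ge(\widetilde{\mathbb E}b^2)^{3/2}$.

The function $T-T^{3/2}/30$ is increasing on $[0,1]$, so (6) yields $T_{l+1}\le T_l-T_l^{3/2}/30$. It follows that $T_{l+1}^{-1/2}\ge T_l^{-1/2}+1/60$. Use this for the first $\lfloor l/2\rfloor$ layers and (7) for the rest. The result is $T_l\le C\beta_l$.

**Step 2: the scalar is rarely small.** Fix $q\ge1$ and $t\in[e^{-m/32},1]$. Let $\varphi(x)=(1+x/t)^{-q}$, which is convex, decreasing and at most $1$ on $[0,\infty)$. Constants $C$ may now depend on $q$.

By Bernstein's inequality and $\mu\ge r/\pi$, the event
$$\Omega=\{1/2\le\|G\|^2\le2,\ \langle H,G\rangle\ge\mu/2\}$$
fails with $\mathbb P$-probability at most $Ce^{-cm}$. On $\Omega$ we have $a'\ge\mu/4$.

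Consider the Taylor remainder $Q=\varphi(a')-\varphi(\mu)-\varphi'(\mu)(a'-\mu)$. It satisfies
$$Q\le C\varphi(\mu)\frac{(a'-\mu)^2}{(t+\mu)^2}\ \text{ on }\Omega,\qquad Q\le1+\frac{qa'}\mu\ \text{ everywhere}.$$
We use three facts, all conditional on $\mathcal F_l$.

- The linear term has mean zero, because $\widetilde{\mathbb E}a'=\mathbb E\langle H,G\rangle=\mu$.
- By Cauchy–Schwarz, $\widetilde{\mathbb E}[Q;\Omega^c]\le\mathbb E[\|G\|^2+q\langle H,G\rangle/\mu;\Omega^c]\le Ce^{-cm}$.
- We have $\widetilde{\mathbb E}[(a'-\mu)^2;\Omega]\le2\mathbb E\langle H-\mu G,G\rangle^2\le Cb^2/m$. Indeed, this inner product is a sum of $m$ centered i.i.d. terms, and $|H_n-\mu G_n|\le b(|\xi_n|+|\xi_n'|)$.

Together they give
$$\widetilde{\mathbb E}[\varphi(a')\mid\mathcal F_l]\le\varphi(\mu)\Big(1+\frac{Cb^2}{m(t+\mu)^2}\Big)+Ce^{-cm}.$$
Since $\varphi(\mu)\le\varphi(a)\le1$, one consequence is

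$$\widetilde{\mathbb E}[\varphi(a')\mid\mathcal F_l]\le\varphi(a)+Cb^2/t^2+Ce^{-cm}.\tag{8}$$

For another, let $\nu=\mu/(t+\mu)\le1$. Then $b^2/(t+\mu)^2\le\pi^2\nu s^2$. Convexity also gives
$$\varphi(a)\ge\varphi(\mu)\Big(1+\frac{q(\mu-a)}{t+\mu}\Big)\ge\varphi(\mu)\Big(1+\frac{\nu s^3}{3\pi}\Big).$$
As $\max_{s\ge0}\big(Cs^2/m-s^3/(3\pi)\big)\le C'/m^3$, we obtain

$$\widetilde{\mathbb E}[\varphi(a')\mid\mathcal F_l]\le(1+C/m^3)\varphi(a)+Ce^{-cm}.\tag{9}$$

The function $\varphi(a(y))$ is convex in $y$, so averaging does not increase its maximal expectation. At level $0$ it is at most $(t/\rho)^q$. Use (9) while $l<m^2$, where the product of the factors is bounded. Use (8) afterwards, where $T_l/t^2\le Ce^{-m/16}$. For every $y$ of level $l$, this gives
$$\widetilde{\mathbb P}(a(y)\le t)\le2^q\,\widetilde{\mathbb E}\varphi(a(y))\le C(t^q+le^{-cm}).$$

**Step 3: the angle.** We have $s^2\le b^2/t^2+\mathbf 1\{a\le t\}$. Choose $q$ with $q/(q+2)\ge\alpha$, and set $t=\max\{\beta_l^{1/(q+2)},e^{-m/32}\}$. Steps 1 and 2 now give the second claim. ∎

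### A.5 Proof of Lemma 4.5

If $g_l=0$, then $M_l=M_{l+1}=0$. Otherwise, let $z=z_{p_{l+1}}^{l+1}$, $s=s(z)$ and $\hat g=g_l/\|g_l\|$. For $z\ne0$, write $z/\|z\|=\cos\theta\,\hat g+\sin\theta\,f$, with $f\perp\hat g$, $\|f\|\le1$ and $\theta\le\pi/2$. By (2),
$$\mathbb E[M_{l+1}\mid\mathcal F_l]-M_l=\frac{\|g_l\|}\pi\Big((\sin\theta\cos\theta-\theta)\langle u_l,\hat g\rangle+\sin^2\theta\,\langle u_l,f\rangle\Big).$$
Since $\theta-\sin\theta\cos\theta=\int_0^\theta2\sin^2x\,dx\le\pi s^2$, the absolute value is at most $2s^2\|u_l\|\|g_l\|$. This bound also holds for $z=0$, where $s=1$ and $M_{l+1}=0$.

It therefore suffices to bound $\widetilde{\mathbb E}[s^2U]$, where $U=\|u_l\|/\|g_l\|$. By (5), $\widetilde{\mathbb E}U^2\le1$.

Let $\mathcal E$ be the event that $\|g_k\|^2\ge\|g_{k-1}\|^2/2$ for all $1\le k\le l$. Then
$$\widetilde{\mathbb P}(\mathcal E^c)\le l\,\mathbb E[Y;Y<1/2]\le Cle^{-cm}.$$
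Both $\mathbb EY^4$ and $\mathbb E[Y^{-2};Y\ge1/2]$ are at most $1+O(1/m)$. For the latter, use $y^{-2}\mathbf 1\{y\ge1/2\}\le1-2(y-1)+8(y-1)^2$. Hence, for an absolute $K\ge1$,
$$\widetilde{\mathbb E}[U^4;\mathcal E]\le\big(\mathbb E\|u_l\|^8\big)^{1/2}\big(\mathbb E[\|g_l\|^{-4};\mathcal E]\big)^{1/2}\le e^{Kl/m}.$$

Put $\tau=1/(8K)$. Interpolating between the second and fourth moments gives
$$\widetilde{\mathbb E}[U^{2+2\tau};\mathcal E]\le e^{l/(8m)}.$$
Let $\zeta=(1+2\tau)/(2+2\tau)>1/2$, and apply Lemma 4.4 with an $\alpha<1$ such that $\alpha\zeta>1/2$. There are two cases.

If $\beta_l^\alpha\le(l+1)e^{-cm}$, Cauchy–Schwarz gives
$$\widetilde{\mathbb E}[s^2U]\le(\widetilde{\mathbb E}s^2)^{1/2}\le C(l+1)e^{-cm/2}.$$

Otherwise $\widetilde{\mathbb E}s^2\le C\beta_l^\alpha$. Hölder's inequality and $s\le1$ then give
$$\widetilde{\mathbb E}[s^2U]\le C\beta_l^{\alpha\zeta}e^{l/(16m)}+\widetilde{\mathbb P}(\mathcal E^c)^{1/2}\le C(l+1)^{-2\alpha\zeta}+C(l+1)e^{-cm/2}.$$
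The lemma follows with $\delta=2\alpha\zeta-1$. ∎

### A.6 Proof of Theorem 4.6

If $P_{ij}=0$, then $J_{ij}=0$ and there is nothing to prove. Otherwise, by Lemma 4.1, $X=J_{ij}v/P_{ij}$ is a deterministic convex combination of the vectors $u_L(p)$. In particular, $\mathbb E\|X\|^2\le1$.

Fix $\eta>0$. By Lemma 4.5, we can choose $l_0=l_0(\rho,\eta)$ and then $C$ so that, for $m\ge C\log(2L)$ and every path,
$$\sum_{l_0\le l<L}\mathbb E\big|\mathbb E[M_{l+1}\mid\mathcal F_l]-M_l\big|\le\eta.$$
After enlarging $C$, Lemmas 4.2 and 4.3 give $\mathbb E(R-M_{\min\{l_0,L\}})_+\le\eta$.

Let $N=\sum_{l_0\le l<L}(M_{l+1}-\mathbb E[M_{l+1}\mid\mathcal F_l])$ be the martingale part. Then

$$\mathbb EN=0,\qquad\mathbb E(R-M_L+N)_+\le2\eta.\tag{10}$$

**(a)** By (10), $\mathbb EM_L\ge R-2\eta$ for every path. Hence $\mathbb E\langle X,g_L\rangle\ge R-2\eta$. Since $\mathbb E\|g_L\|^2=1$,
$$(\mathbb E\|X\|^2)^{1/2}\ge R-2\eta,\qquad\mathbb E\|X-g_L\|^2\le2-2R+4\eta.$$
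The first value of $R$ in Lemma 4.2 satisfies $R\ge0.36\rho^2$ and $R\ge1-5(1-\rho)$. The second satisfies $R\ge0.36\rho$. Taking $\eta$ small proves (a).

**(b)** By the variance bound following (2), together with (5),
$$\mathbb EN^2\le C(L/m)e^{5L/m}.$$
For $m\ge CL$ with $C$ large, (10) thus gives $\mathbb E(R-M_L)_+\le3\eta$.

By (4), each of $\|u_L\|^2$ and $\|g_L\|^2$ is stochastically dominated by a product of $L$ independent copies of $Y$. This product has mean $1$ and variance at most $e^{5L/m}-1\le\eta^2$. By convexity,

$$\mathbb E(R-\langle X,g_L\rangle)_+\le3\eta,\qquad\mathbb E(\|X\|-1)_+\le\eta,\qquad\mathbb E(\|g_L\|-1)_+\le\eta.\tag{11}$$

Markov's inequality shows that, with probability at least $1-5\sqrt\eta$,
$$\frac{R-\sqrt\eta}{1+\sqrt\eta}\le\|X\|\le1+\sqrt\eta.$$
Taking $\eta$ small proves (b). ∎

### A.7 Proof of Corollary 5.1

For $P_{ik}>0$, let $S_k=\sqrt{\pi/m}\,\|J_{ik}\|_1/P_{ik}$. Fix a small $\eta>0$, and take $m/L$ large.

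For a fixed unit vector $w$, we have $J_{ik}w/P_{ik}=D(z_i^L)W_Ly$, where $y$ is $\mathcal F_{L-1}$-measurable. The middle bound in (11) uses only (4), so it holds in any direction and gives $\mathbb E(\|y\|-1)_+\le\eta/2$. Also $\mathbb E\|y\|^2\le1$.

Given $\mathcal F_{L-1}$ with $z_i^L\ne0$, the variable $\sqrt{\pi/m}\,\|D(z_i^L)W_Ly\|_1$ has mean $\|y\|$ and variance $O(\|y\|^2/m)$. This follows from the coordinate law preceding (4). If $z_i^L=0$, the variable vanishes. We draw two conclusions.

First, summing over the $d$ coordinate directions gives
$$\mathbb E(S_k-d)_+\le d\eta.$$
Second, with probability at least $1-\eta$,
$$\sqrt{\pi/m}\,\|J_{ik}v\|_1\ge(1-\eta)\|J_{ik}v\|.$$
Since $\|J_{ik}\|_1\ge\|J_{ik}v\|_1$, Theorem 4.6(b) with failure probability $\eta$ gives
$$\mathbb E(\rho^2/3-S_k)_+\le\eta\rho^2.$$

Both expectation bounds pass to $S=\sum_kP_{ik}S_k$ by convexity. By Markov's inequality, $S_j$ and $S$ both lie in $[0.3\rho^2,1.2d]$ with probability at least $1-70\eta$. Finally, $I_i(j)=P_{ij}S_j/S$. If $P_{ij}=0$, the bound on $S$ alone gives $I_i(j)=0$. ∎

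### A.8 Proof of Corollary 5.2

**Upper bound.** Since $Y\le e^{Y-1}$ and $Y$ is an average of subexponential variables, $\mathbb EY^q\le e^{Cq^2/m}$ for $1\le q\le cm$. For a unit vector $w$, (4) and Minkowski's inequality over paths give
$$\mathbb E\|J_{ij}w\|^{2q}\le P_{ij}^{2q}e^{Cq^2L/m}.$$
Taking $q=c\eta m/L$ yields
$$\mathbb P(\|J_{ij}w\|>e^\eta P_{ij})\le e^{-c\eta^2m/L}.$$
Take a union bound over an $\eta$-net of the unit sphere of size at most $(3/\eta)^d$. For $m\ge CdL$, with probability at least $1-\varepsilon/3$, we get $\|J_{ij}\|_{op}\le e^\eta P_{ij}/(1-\eta)$. Choose $\eta$ small in terms of $\varepsilon$.

**Lower bound.** Let $\psi(x)=\sigma(W_2\sigma(W_1x))$ and $\hat x_j=x_j/\|x_j\|$. The outputs of the first layer have pairwise angles at most $\pi/2$. For a fixed unit vector $x$ and a small absolute $\eta$, (1), (3) and Bernstein's inequality therefore give
$$\big|\|\psi(x)\|-1\big|\le\eta,\qquad\langle\psi(x),\psi(\hat x_j)\rangle\ge1/\pi-\eta,$$
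except with probability $Ce^{-cm}$.

Since $d\le m$, both weight matrices have operator norm at most $5$, except with probability $Ce^{-cm}$. A net of size $e^{O(d)}$ thus extends the two estimates to all unit vectors, with $2\eta$ in place of $\eta$.

As $1/\pi>0.31$, the following holds with probability at least $1-\varepsilon/3$. The vectors $\psi(x_k)$ are nonzero and nonnegative, they have margin $0.31$ about $\psi(\hat x_j)/\|\psi(\hat x_j)\|$, and $\|\psi(\hat x_j)\|\ge0.99$.

Condition on such $W_1,W_2$, and let $J'$ be the Jacobian of the remaining layers. Homogeneity gives $J_{ij}\hat x_j=J'_{ij}\psi(\hat x_j)$. The constants in Theorem 4.6(b) do not depend on the input dimension. So, with conditional probability at least $1-\varepsilon/3$,
$$\|J_{ij}\hat x_j\|\ge0.99\cdot\frac{0.31}3P_{ij}\ge\frac{P_{ij}}{10}.\qquad∎$$

### A.9 Proof of Proposition 6.1

For a fixed instance, the induction of §A.3 also applies to inner products between tangents with arbitrary initial directions. The required Gaussian expectations are continuous in the covariance whenever the gate inputs are nonzero. The limits in parts 1 and 2 can therefore be computed in the infinite-width model.

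**The graph.** Join $j$ to $i$ by $n$ internally disjoint paths of length $L$. Add self-loops and use the random-walk filter. Give the neighbor of $j$ on branch $k$ the feature
$$y_k=\rho e_0+\sqrt{1-\rho^2}\,e_k\in\mathbb R^{n+2},$$
where $e_0,\dots,e_{n+1}$ is the standard basis. Give all other nodes the feature $\tau e_0$, with $\tau>0$.

The $L$-step walks from $j$ to $i$ are exactly the $n$ branches, and they have equal weights. For $1\le l<L$, the $l$th node of branch $k$ has $y_k$, and no other $y_{k'}$, in its depth-$l$ receptive field. At $\tau=0$, its gates are thus those of a fully connected network on input $y_k$.

Let $\bar\psi$ be the infinite-width feature map of the first $L-1$ layers of that network. The last layer uses the same gate for all branches and preserves tangent norms. All gate inputs on the branches are nonzero at $\tau=0$, so by continuity

$$\lim_{\tau\to0}\lim_{m\to\infty}\frac{\|J_{ij}w\|^2}{P_{ij}^2}=\frac1n+\frac1{n^2}\sum_{k\ne k'}\langle\partial_w\bar\psi(y_k),\partial_w\bar\psi(y_{k'})\rangle\tag{12}$$

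for every unit vector $w$.

**Part 1.** We have $\langle\bar\psi(x),\bar\psi(y)\rangle=\|x\|\|y\|f_{L-1}(\cos\angle(x,y))$, where $f_l$ is the $l$-fold iterate of $f(t)=\kappa(\arccos t)$.

Since $f(0)=1/\pi$ and $f'(t)=1/2+\arcsin(t)/\pi$, the Taylor coefficients of $f$ are nonnegative. They sum to $f(1)=1$, and the same holds for every $f_l$. Moreover, $f(t)>t$ on $[0,1)$, so $f_l(0)\to1$. The nonconstant coefficients of $f_l$ therefore have sum tending to zero. At $t=\rho^2<1$, it follows that $f_l\to1$, $f_l'\to0$ and $f_l''\to0$.

Each inner product in (12) is a mixed derivative of this kernel. As $L\to\infty$, it thus tends to $\langle w,y_k\rangle\langle w,y_{k'}\rangle$, uniformly over unit $w$. The limit of (12) is at most
$$\frac1n+\Big\|\frac1n\sum_ky_k\Big\|^2\le\rho^2+\frac2n.$$
Choose $n$ large, then $L$ large, then $\tau$ small.

**Part 2.** By (2), a tangent that starts orthogonal to all features remains orthogonal to all node representations. Its Gaussian image is therefore independent of the gates. For two paths $p,p'$, this gives
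$$\langle\bar u_L(p),\bar u_L(p')\rangle=\prod_{l=1}^L\Big(1-\frac{\angle(\bar z^l_{p_l},\bar z^l_{p'_l})}\pi\Big).$$

Consider the recursion $\vartheta_{l+1}=\arccos\kappa(\vartheta_l)$, started in $(0,\pi/2]$. It decreases to zero and satisfies $\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+O(\vartheta_l^3)$. Taking reciprocals gives $\vartheta_l=3\pi/l+O(l^{-2}\log l)$. Hence
$$\prod_{l\le L}(1-\vartheta_l/\pi)=\Theta(L^{-3}).$$

By §A.2, the first angle on any instance is at most $2\arccos\rho<\pi$. The later angles are dominated by this recursion started at $\pi/2$. Averaging over pairs of paths proves the lower bound.

For the upper bound, use (12) with $w=e_{n+1}$ and $n=L^3$. The angles between distinct branches follow the recursion from $\arccos\rho^2$, so (12) is $O(L^{-3})$. Choose $\tau$ small.

**Part 3.** By Lemma 4.1 and (4), $\mathbb E\|J_{ij}v\|\le P_{ij}(\mathbb E\sqrt Y)^L$. Since $\mathbb EY=1$,
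$$\mathbb E\sqrt Y=1-\tfrac12\mathbb E(\sqrt Y-1)^2.$$
The quantity $m\,\mathbb E(\sqrt Y-1)^2$ is positive for every $m$. Its lower limit is also positive, by the central limit theorem and Fatou's lemma. Hence $\mathbb E\sqrt Y\le1-c/m$, which proves the claim. ∎
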